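\documentclass[aps,prx,twocolumn,nofootinbib]{revtex4-2}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true, linkcolor=red, citecolor=blue]{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ot}{\otimes}
\newcommand{\dg}{\dagger}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A counting proof of the random-walk formula for barren plateaus\\ in circuits of local 2-design gates}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Consider a variational circuit in which the entangling gates are independent two-qudit unitary 2-designs, every qudit meets such a gate, and the parameterized gates are attached to these gates. Napp showed that the mean squared expectation value of a Pauli string, or of its qudit analogue, is the probability that the support of the string lies in the final state of a biased random walk on sets of sites. We prove this theorem, for every architecture, qudit dimension and operator basis that it covers, by a short induction on the gates. The transition probabilities of the walk appear as the fraction of non-identity two-site basis operators that fit inside a given set. The proof is self-contained, using only the invariance of Haar measure and elementary linear algebra. It needs no second copy of the system, swap operators, Weingarten coefficients or trajectory weights.
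\end{abstract}

\maketitle

\section{Introduction}
A variational quantum algorithm tunes the parameters $\theta$ of a circuit $U(\theta)$ in order to minimize an energy $f(\theta)=\bra{0^n}U(\theta)^\dg H U(\theta)\ket{0^n}$. When the circuit has little structure, $f$ can be almost constant on most of the parameter space, leaving the optimizer with nothing to follow. This is the \emph{barren plateau phenomenon} \cite{mcclean}. For circuits assembled from local unitary 2-designs, bounds on its severity were given in \cite{cerezo,uvarov}. Napp \cite{napp} then found an exact formula: each term of $H$ contributes to the mean of $f^2$ in proportion to the probability that a certain random set of sites covers its support. The random set evolves by the biased walk of Dalzell, Hunter-Jones and Brand\~ao \cite{dalzell1}. This formula is the main theorem of \cite{napp}, and it underlies both the Monte Carlo algorithm and the analytic bounds of that paper.

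The existing derivations work with two copies of the circuit. In \cite{napp}, which follows \cite{dalzell1}, each gate is integrated by the Weingarten formula, the result is expanded as a weighted sum over trajectories of identity and swap labels, and the weights are finally matched with the probabilities of the walk. The shortest earlier route that we know of normalizes the identity and swap operators to have trace one, so that the averaged two-copy state evolves stochastically from the outset \cite{dalzell2,ware,cho}. Those works study other quantities, but Napp's formula follows from their description by the swap trick. This route avoids the trajectory weights. It still has to find the operators that commute with every $V\ot V$, solve for the coefficients of a Haar average in that non-orthogonal basis, and translate the answer back to one copy.

In this work we prove the formula directly, taking the formula itself as the induction hypothesis. A random gate replaces the squared expectation values of the non-identity basis operators on its two sites by their average. If $k$ of these two sites belong to a set $S$, then the fraction of those operators supported inside $S$ is, for qudits of dimension $q$,
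\begin{equation}\label{eq:count}
\frac{q^{2k}-1}{q^4-1}=
\begin{cases}
0, & k=0,\\
1/(q^2+1), & k=1,\\
1, & k=2.
\end{cases}
\end{equation}
These three numbers are the transition probabilities of the walk, and this observation is the induction step.

The averaging rule is not new. It defines the Markov chain on Pauli strings studied by Harrow and Low \cite{harrowlow}, who built on Oliveira, Dahlsten and Plenio \cite{oliveira}, and it was applied to barren plateaus in \cite{uvarov}. That chain is a different process from the walk in Napp's theorem. Harrow and Low obtain the rule from Schur--Weyl duality. We prove it in a few lines from Parseval's identity and an argument that Nielsen used for twirled channels \cite{nielsen}. Our contribution is the passage from this rule to Napp's theorem by the count \eqref{eq:count}, which we have not seen elsewhere.

\section{Setup and notation}\label{sec:setup}
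There are $n$ qudits of dimension $q\geq2$, initially in the state $\ket{0^n}$. An architecture is a sequence $e_1,\dots,e_m$ of pairs of sites in which every site occurs at least once. The circuit is
\begin{equation}
U(\theta)=G_m\cdots G_1,\qquad G_t=L_t(\theta)\,V_t\,K_t(\theta),
\end{equation}
where the three factors of $G_t$ are unitaries on the pair $e_t$. The \emph{entangling gates} $V_t$ are independent, and each is drawn from a unitary 2-design. This means that every polynomial that is homogeneous of degree two in the entries of $V_t$, and also in their conjugates, has the same mean as under Haar measure. The unitaries $L_t$ and $K_t$ collect the \emph{parameterized gates}, and $\theta$ is drawn independently of the $V_t$. This covers the model of \cite{napp}. The final single-site rotations that appear there are counted as part of the last $L_t$ acting on their site.

Fix any $q\times q$ matrices $M_0=I,M_1,\dots,M_{q^2-1}$, not necessarily Hermitian, with $\tr(M_a^\dg M_b)=q\delta_{ab}$. For a string of labels $\bx=(x_1,\dots,x_n)$, put $M_\bx=M_{x_1}\ot\cdots\ot M_{x_n}$ and $\supp(\bx)=\{i:x_i\neq0\}$. The quantity to be computed is\footnote{The main text of \cite{napp} omits the modulus, which makes no difference for a Hermitian basis. Appendix B of \cite{napp}, where the theorem is proved for a general basis, uses the quantity defined here.}
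\begin{equation}\label{eq:g}
g_\bx=\E_V\E_\theta\big|\bra{0^n}U(\theta)^\dg M_\bx U(\theta)\ket{0^n}\big|^2 .
\end{equation}

We need one lemma, the averaging rule described in the introduction.

\begin{lemma}\label{lem:average}
Let $D\geq2$, and let $B_0=I,B_1,\dots,B_{D^2-1}$ be $D\times D$ matrices with $\tr(B_a^\dg B_b)=D\delta_{ab}$. Let $V$ be Haar-random in $\mathrm{U}(D)$. Then, for every $D\times D$ matrix $R$ and every $a\neq0$,
\begin{align}
\E\big|\tr(VRV^\dg B_a)\big|^2
&=\frac{1}{D^2-1}\sum_{b\neq0}\big|\tr(RB_b)\big|^2 \label{eq:average}\\
&=\frac{D\tr(R^\dg R)-|\tr R|^2}{D^2-1}. \label{eq:closed}
\end{align}
\end{lemma}

The reason is that the sum of the left side over $a\neq0$ is fixed by Parseval's identity, while its terms are equal by symmetry. For Pauli strings the symmetry is evident, since all the non-identity strings have the same spectrum and so are conjugate to one another. Appendix~\ref{app:lemma} gives the proof for an arbitrary basis.

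\section{Random walk and Monte Carlo algorithm}
The biased walk of \cite{dalzell1,napp} is a Markov chain $S_0,\dots,S_m$ on sets of sites. The set $S_0$ contains each site independently with probability $1/(q+1)$. Step $t$ changes nothing outside $e_t$, and it either includes both sites of $e_t$ or excludes both. It includes them with probability $0$, $1/(q^2+1)$ or $1$ according as $|S_{t-1}\cap e_t|$ is $0$, $1$ or $2$. In the notation of \cite{napp}, $S_t=\supp(\vec\Gamma^t)$ is the set of sites labeled $\mathtt{S}$.

\begin{theorem}[Theorem 1 of \cite{napp}]\label{thm:main}
For every circuit and basis as in Sec.~\ref{sec:setup}, and every string $\bx$,
\begin{equation}
g_\bx=\Pr[\supp(\bx)\subseteq S_m].
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:walk}. Napp's algorithm also relies on the fact that distinct strings contribute separately to the mean of $f^2$ (Lemma 2 of \cite{napp}). Our proof of the theorem does not use this fact, but we recover it at the end of the same appendix.

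\begin{corollary}\label{cor:variance}
In the same setting, for every Hermitian $H=\sum_\bx c_\bx M_\bx$,
\begin{equation}
\E_V\E_\theta f(\theta)^2=\sum_\bx|c_\bx|^2\Pr[\supp(\bx)\subseteq S_m].
\end{equation}
\end{corollary}

This justifies the algorithm of \cite{napp}. With $C=\sum_\bx|c_\bx|^2>0$, one draws $\bx$ with probability $|c_\bx|^2/C$, runs the walk independently, and records $C$ if $\supp(\bx)\subseteq S_m$ and $0$ if not. By the corollary, the recorded value has mean $\E_V\E_\theta f(\theta)^2$.

\section{Discussion}
It is worth saying exactly what is saved relative to the trace-normalized argument of \cite{dalzell2,ware,cho}. That argument first proves an operator identity, which expresses $\E[\rho\ot\rho]$, for the output state $\rho$, in terms of partial swaps. It uses the commutant of $V\ot V$, the second moment of a random state, a pair of linear equations for the gate coefficients, and the swap trick at the output. Here there is no intermediate identity, no system to solve and nothing to translate back. Lemma~\ref{lem:average} is used once with $D=q$, for the initial distribution, and once with $D=q^2$, for the transitions. The rest is the count \eqref{eq:count}.

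The two arguments rest on the same symmetry. Equation~\eqref{eq:T} below is the one-copy counterpart of the commutant theorem. We prove it rather than cite it, and for qubits in the Pauli basis Theorem~\ref{thm:main} does not need it at all. The two pictures are related by the familiar expansion $q^{-1}\sum_a M_a\ot M_a^\dg$ of the swap operator; see, for example, \cite{braccia}. In the language of interacting particle systems \cite{liggett}, our induction verifies that the Pauli chain and the biased walk are dual with respect to the indicator of $\supp(\bx)\subseteq S$.

The proof also explains the constants of the walk. For qubits, the initial density is $1/3$ because one of the three non-identity Pauli matrices has expectation $1$ in $\ket0$ and the other two have expectation $0$. The bias is $1/5$ because three of the fifteen non-identity two-qubit Pauli strings act on a prescribed qubit alone.

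\onecolumngrid
\appendix

\section{Proof of Lemma~\ref{lem:average}}\label{app:lemma}
Put $X=VRV^\dg$. For every value of $V$, Parseval's identity in the basis $\{B_b\}$ gives
\begin{equation}
\sum_{b\neq0}|\tr(XB_b)|^2=D\tr(X^\dg X)-|\tr X|^2=D\tr(R^\dg R)-|\tr R|^2=\sum_{b\neq0}|\tr(RB_b)|^2 .
\end{equation}
It therefore suffices to show that $\E|\tr(XB_a)|^2$ is the same for all $a\neq0$.

We argue as in \cite{nielsen}. Define the linear map $T(B)=\E[\tr(XB)\,X^\dg]$. For any unitary $W$, the matrices $WXW^\dg$ and $X$ have the same law, so $T(WBW^\dg)=WT(B)W^\dg$. In particular, if $P$ is a rank-one projector, then $T(P)$ commutes with every unitary that is block diagonal with respect to $P$ and $I-P$. Hence $T(P)=\alpha P+\beta I$ for some scalars $\alpha,\beta$. All rank-one projectors are conjugate, so $\alpha$ and $\beta$ do not depend on $P$. These projectors span the $D\times D$ matrices, so
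\begin{equation}\label{eq:T}
T(B)=\alpha B+\beta\tr(B)\,I\qquad\text{for every }B.
\end{equation}
For $a\neq0$ the matrix $B_a$ is traceless, and thus $\E|\tr(XB_a)|^2=\tr\big(B_a^\dg\,T(B_a)\big)=\alpha D$. \qed

\section{Counting strings (proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:variance})}\label{app:walk}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the usual reductions. Fix $\theta$. The squared modulus in \eqref{eq:g} is homogeneous of degree two in each $V_t$ and in its conjugate, so we may take the $V_t$ to be Haar-random. By invariance they absorb the factors $L_t$ and $K_t$. A unitary applied to one input site is likewise absorbed by the first gate on that site. We may therefore start from $\rho_0=\bigotimes_i W_i\proj{0}W_i^\dg$, with independent Haar-random $W_i\in\mathrm{U}(q)$. Put $\rho_t=V_t\rho_{t-1}V_t^\dg$ and $g_t(\bx)=\E|\tr(\rho_tM_\bx)|^2$, so that $g_m(\bx)=g_\bx$. We show by induction on $t$ that
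\begin{equation}\label{eq:claim}
g_t(\bx)=\Pr[\supp(\bx)\subseteq S_t]\qquad\text{for all }\bx .
\end{equation}

For $t=0$, both sides factorize over the sites. A site with $x_i=0$ contributes $1$ to each side. Any other site contributes $1/(q+1)$ to the right side, and it contributes $(q-1)/(q^2-1)=1/(q+1)$ to the left side by \eqref{eq:closed} with $R=\proj0$.

For $t\geq1$, write $\bx=(a,\by)$, where $a$ is the pair of labels on $e_t$ and $\by$ lists the remaining labels. We abbreviate the pair $(0,0)$ to $0$. If $a=0$, then step $t$ changes neither side of \eqref{eq:claim}. If $a\neq0$, condition on $\rho_{t-1}$, and let $R$ be the partial trace of $\rho_{t-1}(I\ot M_\by)$ over the sites outside $e_t$. Then $\tr(\rho_{t-1}M_{(b,\by)})=\tr(RM_b)$ for every pair $b$, and $\tr(\rho_tM_{(a,\by)})=\tr(V_tRV_t^\dg M_a)$. Applying \eqref{eq:average} with $D=q^2$ and averaging over $\rho_{t-1}$ gives the first equality in
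\begin{equation}
g_t(a,\by)
=\frac{1}{q^4-1}\sum_{b\neq0}g_{t-1}(b,\by)
=\E\left[\mathbf{1}_{\supp(\by)\subseteq S_{t-1}}\,\frac{q^{2|S_{t-1}\cap e_t|}-1}{q^4-1}\right]
=\Pr[\supp(\by)\cup e_t\subseteq S_t].
\end{equation}
The second equality is the induction hypothesis, since exactly $q^{2|S_{t-1}\cap e_t|}-1$ pairs $b\neq0$ have their support in $S_{t-1}$. The third holds because, by \eqref{eq:count}, the fraction equals $\Pr[e_t\subseteq S_t\mid S_{t-1}]$, and the walk does not change outside $e_t$. Finally, $S_t$ contains both sites of $e_t$ or neither, so it contains $e_t$ exactly when it contains the nonempty set $\supp(a)$. The last probability is therefore $\Pr[\supp(\bx)\subseteq S_t]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variance}]
The same reductions give $\E_V\E_\theta f^2=\E\big|\sum_\bx c_\bx\tr(\rho_mM_\bx)\big|^2$. By Theorem~\ref{thm:main}, it remains to show that the cross terms vanish. Suppose that $\bx$ and $\bx'$ have labels $a\neq a'$ at site $i$. Tracing out the other sites as above, write $\tr(\rho_mM_\bx)=\tr(XM_a)$ and $\tr(\rho_mM_{\bx'})=\tr(X'M_{a'})$. A unitary applied to output site $i$ is absorbed by the last gate on that site, so the law of $(X,X')$ is invariant under simultaneous conjugation. The derivation of \eqref{eq:T} therefore applies to $T(B)=\E[\tr(XB)\,(X')^\dg]$, and
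\begin{equation}
\E\Big[\tr(XM_a)\,\overline{\tr(X'M_{a'})}\Big]=\tr\big(M_{a'}^\dg T(M_a)\big)=\alpha\tr(M_{a'}^\dg M_a)+\beta\tr(M_a)\tr(M_{a'}^\dg)=0,
\end{equation}
because $M_a$ and $M_{a'}$ are orthogonal and at least one of them is traceless.
\end{proof}

\end{document}
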